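\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\qed}{\quad\hbox{\vrule width 4pt height 6pt depth 1.5pt}}
\def\X{\boldsymbol{X}}
\def\pr{\textsf{P}}
\def\ep{\textsf{E}}
\def\FDP{\mathrm{FDP}}
\def\FDR{\mathrm{FDR}}
\def\RR{\mathbb{R}}

\begin{document}

\title{Sharp Phase Transitions in Large Scale Mean Tests with a Fixed Sample Size and False Discovery Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known calibrations of $m$ simultaneous $t$ tests for skewed populations need a sample size $n$ much larger than $\log m$. Many experiments have only a few replicates. In this paper, we determine what can be discovered when $n$ is fixed and false discoveries must be controlled under a fourth moment condition alone. We construct a least favorable calibration which controls the false discovery proportion in finite samples, whatever the skewnesses and variances. We then find the exact minimax boundary for discovering $m_1$ sparse signals under heterogeneous light-tailed errors. It has three phases. If $m_1\geq m^{2/(n+2)}$, ignorance of the errors costs nothing to first order. If $m_1\leq m^{1/n}$, it costs exactly one replicate. In between, a signal detection problem with $n-2$ replicates determines the boundary. Above the boundary our procedure has power tending to one. Below it, in the worst case, no valid procedure makes even one discovery. When the errors share an unknown distribution, the same procedure attains a second sharp boundary, which is determined by the Ingster--Donoho--Jin detection boundary for $n-1$ replicates. For normal errors the transition occurs at $m_1=m^{1/(2n-1)^2}$. The minimax boundary under local dependence is also obtained.
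\end{abstract}

\section{Introduction}

Experiments in genomics often measure a large number $m$ of quantities on a small number $n$ of subjects. Let $\X_i=(X_{1i},\ldots,X_{ni})$ be an i.i.d.\ sample from an unknown distribution $P_i$ with mean $\mu_i$ and variance $\sigma_i^2$. We wish to test
\[
H_{0i}:\ \mu_i=0\quad\mbox{against}\quad H_{1i}:\ \mu_i\neq0,\qquad 1\leq i\leq m.
\]
The nonzero means are called signals, and $m_1$ is their number. Suppose a procedure makes $R$ rejections, of which $V$ are false. Its false discovery proportion is $\FDP=V/(R\vee1)$, its false discovery rate is $\FDR=\ep(\FDP)$, and its power is $\ep(R-V)/m_1$. The $P_i$ may be skewed and may differ in shape and scale. For error control we only assume that, for a given constant $b>1$,
\begin{equation}\label{mom}
\ep(X_{1i}-\mu_i)^4\leq b\,\sigma_i^4<\infty,\qquad 1\leq i\leq m.
\end{equation}
Some restriction of this kind is unavoidable (Bahadur and Savage, 1956).

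The usual approach applies the method of Benjamini and Hochberg (1995) to Student's $t$ statistics. Under (\ref{mom}) and a mild condition on the signals, Liu and Shao (2014) proved that normal calibration controls the FDR when $\log m=o(n^{1/3})$, and that the FDR can tend to one beyond this range. Their regularized bootstrap, which pools the $m$ samples, reaches $\log m=o(n^{1/2})$ under six moments. Related results are in Fan, Hall and Yao (2007), Delaigle, Hall and Jin (2011), Chang, Shao and Zhou (2016) and Zou et al.\ (2020). These papers describe the range of particular calibrations. They leave open what the best procedure can do when $m$ is far outside that range.

We study the extreme case in which $n$ is fixed and $m\to\infty$. Better individual $p$-values cannot help here. If $|\mu_i|/\sigma_i$ is large, the equal mixture of $P_i$ and its reflection is a null distribution satisfying (\ref{mom}). Hence a level $u$ test based on $\X_i$ alone has power at most $2^nu$, however strong the signal is. Existing methods for fixed $n$ avoid this obstacle by assuming normality (Smyth, 2004), or symmetry or another invariance of the null distributions (Barber and Cand\`es, 2015; Arias-Castro and Chen, 2017; Ignatiadis and Roquain, 2026). The empirical null of Efron (2004) is common to all tests and has a known shape; Roquain and Verzelen (2022) found the sparsity at which such a null can be learned without loss.

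In this paper, we show that these assumptions can be removed, and we find the exact price of removing them. We construct a procedure with $\pr(\FDP\leq\alpha)\geq1-1/m$ under (\ref{mom}), for all $m,n\geq2$. Suppose the errors happen to have tails of order at most $\exp(-x^\gamma)$, with $\gamma$ and the unit of measurement unknown, and the signals have size at least $\mu$. A statistician who is told the tail bound needs, to first order,
\begin{equation}\label{i1}
n\mu^\gamma>\log(m/m_1).
\end{equation}
We prove that, without this information, power tending to one can be guaranteed exactly when (\ref{i1}) holds and, in addition,
\begin{equation}\label{i2}
(n-1)\mu^\gamma>\log(m/m_1)\qquad\mbox{or}\qquad (n-2)\mu^\gamma>\log(m/m_1^2).
\end{equation}
The lower bound applies to all procedures. When the errors happen to share one distribution, (\ref{i2}) is replaced by a weaker condition: the \emph{presence} of signals must be detectable from $n-1$ replicates, in the sense of Ingster (1997) and Donoho and Jin (2004). One procedure attains both boundaries.

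The construction combines two known ideas. These are confidence envelopes for false discoveries (Genovese and Wasserman, 2004), and optimization over all mixing distributions that fit the data (the $F$-localization of Ignatiadis and Wager, 2022). Vandermeulen and Scott (2019) and Newman (2026) showed that a few grouped observations can determine a nonparametric mixing distribution. Those results concern the exact law of the data. Our boundaries arise from the sampling error in that law, together with the constraint that a null distribution has mean zero.

Section 2.1 introduces the procedure and Section 2.2 gives the minimax boundary. Section 3 treats a common error distribution, and Section 4 treats dependence. The boundaries are compared numerically in Section 5. All proofs are in Section 6.

\section{Main results}

Fix $n\geq2$ and $0<\alpha<1$. Until Section 4, the samples $\X_1,\ldots,\X_m$ are independent.

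\subsection{Least favorable calibration}

Let $\mathcal N_b$ be the set of distributions of random variables $X$ with
\[
\ep X=0,\qquad \ep X^2\leq b(\ep|X|)^2<\infty .
\]
H\"older's inequality gives $(\ep X^2)^3\leq(\ep|X|)^2\ep X^4$. So every null distribution satisfying (\ref{mom}) belongs to $\mathcal N_b$.

A \emph{box} is a product of $n$ intervals, bounded or not. For a box $B$ and a probability measure $\Pi$ on the set of all distributions on $\RR$, put
\[
S(B)=\sum_{i=1}^mI\{\X_i\in B\},\qquad M_\Pi(B)=\int P^n(B)\,\Pi(dP).
\]
With $\lambda=4\sqrt{n\log m}$, the mixing distributions that fit the data are
\[
\mathcal C=\Big\{\Pi:\ \big|\sqrt{mM_\Pi(B)}-\sqrt{S(B)}\big|\leq\lambda\ \mbox{ for all boxes }B\Big\}.
\]
We use the statistics $W_i=\min_jX_{ji}$. For $t>0$, let $R(t)=\sum_iI\{W_i>t\}$ and
\[
\hat N(t)=\sup_{\Pi\in\mathcal C}\ m\int_{\mathcal N_b}P(t,\infty)^n\,\Pi(dP),\qquad \hat V(t)=\Big(\sqrt{\hat N(t)}+\lambda\Big)^2 .
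\]
Thus $\hat N(t)$ is the largest expected number of null exceedances in any model that fits the data. We set $\hat N=\infty$ if $\mathcal C$ is empty.

\medskip
\noindent{\bf The least favorable (LF) procedure.} Reject $H_{0i}$ if $W_i>t$ for some $t>0$ with $\hat V(t)\leq\alpha R(t)$. Apply the same rule to $-\X_1,\ldots,-\X_m$, and report both sets of rejections.

\medskip
The procedure uses only $\alpha$ and $b$, and does not depend on the unit of measurement. It is unchanged if $t$ and the finite endpoints of the boxes are restricted to be rational, so it is universally measurable.

\begin{theorem}\label{th1}
Let $m\geq2$ and suppose that $P_i\in\mathcal N_b$ for every true null hypothesis. The other $P_i$ are arbitrary. Then the LF procedure satisfies
\[
\pr(\FDP\leq\alpha)\geq1-1/m\qquad\mbox{and}\qquad \FDR\leq\alpha+1/m.
\]
\end{theorem}

The supremum defining $\hat N(t)$ has explicit upper bounds. For an interval $J$, write
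\[
U_t(J)=\Big(\sqrt{S\big((t,\infty)^{n-1}\times J\big)}+\lambda\Big)^2.
\]
Let $B_t=(t,\infty)^{n-2}\times\RR^2$, $g_t(x)=(x/t)I\{|x|\leq t\}$ and
\[
Z_t=\sum_{i=1}^mI\{\X_i\in B_t\}\,g_t(X_{n-1,i})\,g_t(X_{ni}).
\]

\begin{proposition}\label{pr1}
If $\mathcal C$ is not empty, then for all $L\geq t>0$,
\begin{align}
\hat N(t)&\leq4b\,U_t((-\infty,0]),\label{b1}\\
\hat N(t)&\leq Z_t+8\lambda\sqrt{S(B_t)}+4\lambda^2\nonumber\\
&\qquad+\frac{2L}{t}\Big\{U_t((-\infty,-t))+4\sqrt{b\,U_t(\RR)\,U_t((-\infty,-L))}\Big\}.\label{b2}
\end{align}
\end{proposition}

Bound (\ref{b1}) spends one replicate on checking a sign. Bound (\ref{b2}) uses the mean. A null distribution with mass far to the right must balance it, either by mass far to the left or by a shift of its central part. The statistic $Z_t$ estimates a weighted sum of the squared shifts, in which shifts of opposite signs cannot cancel.

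\subsection{Phase transition for all procedures}

We call a sequence of possibly randomized procedures \emph{valid} if
\[
\sup\pr(\FDP>\alpha)\to0\qquad\mbox{as }m\to\infty,
\]
where the supremum is over all $P_1,\ldots,P_m$ satisfying (\ref{mom}). The LF procedure is valid by Theorem \ref{th1}.

To study power, fix $\gamma>0$, $K\geq3$, $0<\beta<1$ and $r>0$, and put
\begin{equation}\label{mu}
\mu=\Big(\frac{r\log m}{n}\Big)^{1/\gamma}.
\end{equation}
Let $\Theta_m(\beta,r)$ consist of all $(P_1,\ldots,P_m)$ that satisfy (\ref{mom}) and
\begin{gather}
\pr(|X_{1i}-\mu_i|\geq x)\leq Ke^{-x^\gamma}\quad\mbox{for all $x\geq0$ and all $i$},\label{tail}\\
m_1\geq m^{1-\beta},\qquad |\mu_i|\geq\mu\ \mbox{ whenever }\mu_i\neq0.\nonumber
\end{gather}
The case $\gamma=2$ is that of sub-Gaussian errors. Each test may have its own error distribution, and the signals may have different sizes and signs. Define
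\[
r_n(\beta)=\begin{cases}
\beta,&0<\beta\leq \dfrac{n}{n+2},\\[3mm]
\dfrac{n(2\beta-1)}{n-2},&\dfrac{n}{n+2}<\beta\leq\dfrac{n-1}{n},\\[3mm]
\dfrac{n\beta}{n-1},&\dfrac{n-1}{n}<\beta<1.
\end{cases}
\]
For $n=2$ the middle range is empty, and we exclude the jump point $\beta=1/2$.

\begin{theorem}\label{th2}
Let $n\geq2$ be fixed and $m\to\infty$.
\begin{itemize}
\item[(i).] If $r>r_n(\beta)$, the power of the LF procedure tends to one uniformly over $\Theta_m(\beta,r)$.
\item[(ii).] If $r<r_n(\beta)$, every valid sequence of procedures satisfies
\[
\inf_{\Theta_m(\beta,r)}\pr(R\geq1)\to0 .
\]
\end{itemize}
\end{theorem}

The line $r=\beta$ is the familiar boundary for a known null distribution; see Arias-Castro and Chen (2017) and Rabinovich et al.\ (2020). It is also the boundary here if the class $\Theta_m(\beta,r)$ is known. Indeed, for $r>\beta$ one can reject when $\min_j|X_{ji}|>\mu-\sqrt\mu$, and our proof of (ii) for $r<\beta$ uses error control only within the class. Theorem \ref{th2} therefore shows that robustness is free to first order when there are at least $m^{2/(n+2)}$ signals. With fewer signals it has a positive price, which reaches one full replicate at $m^{1/n}$ signals.

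\medskip
\noindent{\bf Remark.} The proofs give three further facts.
\begin{itemize}
\item[(a).] Theorems \ref{th1} and \ref{th2}(i) remain true if $\hat N(t)$ is replaced by the positive part of the infimum of the bounds in Proposition \ref{pr1}. No optimization over $\Pi$ is needed to attain $r_n(\beta)$.
\item[(b).] If only $\FDR\leq\alpha+o(1)$ is required, uniformly under (\ref{mom}), then (ii) becomes $\inf\pr(R\geq1)\leq\alpha+o(1)$. This is no better than rejecting everything with probability $\alpha$.
\item[(c).] Assuming more moments does not change the boundary. Every moment of the error distributions used in (ii) converges to that of a random sign.
\end{itemize}

\section{Phase transition under a common error distribution}

We now suppose that the errors share a distribution $F$, as in the simulation models of Liu and Shao (2014). The statistician knows neither $F$ nor that it is common, so validity has the same meaning as before.

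\begin{itemize}
\item[{\bf (C1).}] $F$ has mean zero, kurtosis less than $b$, and a bounded unimodal density $f$ with $-\log f(x)\sim x^\gamma$ as $x\to+\infty$, for some $\gamma>0$.
\end{itemize}
After a change of unit, and for $b$ large enough, this covers the normal, logistic, centered exponential and centered skew-normal distributions. Let $G=F(\cdot-\mu)$, with $\mu$ as in (\ref{mu}). Let $\Theta_m^F(\beta,r)$ consist of all $(P_1,\ldots,P_m)\in\{F,G\}^m$ with $m^{1-\beta}\leq m_1\leq3m^{1-\beta}$.

Recall the detection boundary $\rho_\gamma$ of Ingster (1997) and Donoho and Jin (2004). It is zero for $\beta\leq1/2$. For $\beta>1/2$, it is $\rho_\gamma(\beta)=2\beta-1$ if $\gamma\leq1$, and
\[
\rho_\gamma(\beta)=\begin{cases}
(2^{1/(\gamma-1)}-1)^{\gamma-1}(\beta-1/2),&\beta\leq1-2^{-\gamma/(\gamma-1)},\\
\{1-(1-\beta)^{1/\gamma}\}^\gamma,&\beta>1-2^{-\gamma/(\gamma-1)},
\end{cases}
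\]
if $\gamma>1$. Define
\[
r_{n,\gamma}(\beta)=\max\Big\{\beta,\ \frac{n}{n-1}\rho_\gamma(\beta)\Big\}.
\]

\begin{theorem}\label{th3}
Let $n\geq3$ be fixed and assume (C1).
\begin{itemize}
\item[(i).] If $r>r_{n,\gamma}(\beta)$, the power of the LF procedure tends to one uniformly over $\Theta_m^F(\beta,r)$.
\item[(ii).] If $r<r_{n,\gamma}(\beta)$, the minimal power over $\Theta_m^F(\beta,r)$ of every valid sequence of procedures tends to zero.
\end{itemize}
\end{theorem}

Thus the signals can be found under (\ref{mom}) exactly when someone who knows $F$ can do two things: locate them from $n$ replicates, and detect their presence from $n-1$ replicates. Comparing the two terms in $r_{n,\gamma}$ gives the following.

\begin{corollary}\label{co1}
Assume the conditions of Theorem \ref{th3}.
\begin{itemize}
\item[(i).] For $N(0,\sigma^2)$ errors and $\mu=\sigma\sqrt{2r\log m/n}$, the boundary is $\beta$ if $\beta\leq1-(2n-1)^{-2}$, and $\frac n{n-1}(1-\sqrt{1-\beta})^2$ otherwise.
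\item[(ii).] For centered standard exponential errors and $\mu=r\log m/n$, the boundary is $\beta$ if $\beta\leq n/(n+1)$, and $\frac n{n-1}(2\beta-1)$ otherwise.
\end{itemize}
\end{corollary}

For example, with three normal replicates, knowing that the errors are normal improves the boundary only if there are fewer than $m^{1/25}$ signals.

\section{False discovery control under dependence}

We use a version of condition (C1$^*$) of Liu and Shao (2014). Let $s=\lceil m^\xi\rceil$ for a given $0\leq\xi<1$.

\begin{itemize}
\item[{\bf (C2).}] There is a graph on $\{1,\ldots,m\}$ with all degrees less than $s$, such that $(\X_i)_{i\in I}$ and $(\X_i)_{i\in J}$ are independent whenever $I$ and $J$ are disjoint and not joined by an edge.
\end{itemize}
The graph is unknown, and neighbors may be arbitrarily dependent. In the definitions of validity and of $\Theta_m(\beta,r)$, we now allow all joint distributions satisfying (C2). In the LF procedure we take $\lambda=4\sqrt{ns\log m}$.

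\begin{theorem}\label{th4}
Theorem \ref{th1} holds under (C2). Moreover, for fixed $n\geq3$:
\begin{itemize}
\item[(i).] If $\beta<1-\xi$, both parts of Theorem \ref{th2} hold with $r_n(\beta)$ replaced by $(1-\xi)\,r_n\big(\beta/(1-\xi)\big)$.
\item[(ii).] If $\beta\geq1-\xi$, the conclusion of Theorem \ref{th2}(ii) holds for every $r$.
\end{itemize}
\end{theorem}

So local dependence acts exactly as a reduction of the number of tests from $m$ to $m/s$.

\section{Numerical comparison}

Table 1 evaluates the boundaries of Theorem \ref{th2} and Corollary \ref{co1}. An entry equal to $\beta$ means that robustness has no first order cost. The entries come from the formulas; we have not run simulations. The constant in $\lambda$ is not optimized. Since a nonempty list of rejections has at least $\lambda^2/\alpha$ members, the procedure will be conservative for moderate $m$. Sharper finite sample constants, and the behavior exactly on the boundaries, are left open.

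\begin{table}[ht]\small
\begin{center}
\caption{Critical values of $r$}
\begin{tabular}{|c|l|cccc|}
\hline
$n$&errors&$\beta=0.6$&$0.75$&$0.9$&$0.99$\\ \hline
3&heterogeneous&0.600&1.125&1.350&1.485\\
&common, exponential&0.600&0.750&1.200&1.470\\
&common, normal&0.600&0.750&0.900&1.215\\ \hline
5&heterogeneous&0.600&0.833&1.125&1.238\\
&common, exponential&0.600&0.750&1.000&1.225\\
&common, normal&0.600&0.750&0.900&1.013\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Proof of main results}

We work under (C2) with $\lambda=4\sqrt{ns\log m}$. Independence is the case $\xi=0$, $s=1$. The letters $C$ and $c_0$ denote positive constants that do not depend on $m$. Let $\mathcal H_0$ be the set of true nulls, and put
\[
\bar\Pi=\frac1m\sum_{i=1}^m\delta_{P_i},\qquad M=M_{\bar\Pi},\qquad \eta=\frac{\lambda^2}{m}=m^{-1+\xi+o(1)}.
\]
For a function $h$ of $P$, write $\ep_\Pi h=\int h\,d\Pi$ and $\bar\ep h=\ep_{\bar\Pi}h$.

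The first lemma is a standard relative deviation bound. The coloring argument in its proof is that of Janson (2004).

\begin{lemma}\label{le1}
Let $I\subset\{1,\ldots,m\}$ and $S_I(B)=\sum_{i\in I}I\{\X_i\in B\}$. With probability at least $1-1/(2m)$, we have $|\sqrt{S_I(B)}-\sqrt{\ep S_I(B)}|\leq\lambda$ for all boxes $B$.
\end{lemma}

\noindent{\bf Proof.} Fix $B$ and let $u=\ep S_I(B)$, which we may assume is positive. A proper coloring of the graph splits $S_I(B)$ into $s$ sums of independent indicators. H\"older's inequality gives
\[
\ep e^{\theta S_I(B)/s}\leq\exp\{u(e^\theta-1)/s\},\qquad\theta\in\RR.
\]
For $v>0$ take $e^\theta=\sqrt{v/u}$. Since $\theta\geq1-e^{-\theta}$, we have $\theta v-u(e^\theta-1)\geq(\sqrt v-\sqrt u)^2$. Markov's inequality, applied to each tail, yields
\begin{equation}\label{ch}
\pr\big(|\sqrt{S_I(B)}-\sqrt u|>x\big)\leq2e^{-x^2/s}.
\end{equation}
The $l/m$-quantiles of $m^{-1}\sum_iP_i$, $1\leq l<m$, divide $\RR$ into at most $2m-1$ cells. These are single points and open gaps, and each gap has mass at most one under $\sum_iP_i$. At most $2m^2$ intervals are unions of cells. Every box lies between two products of such intervals whose expected counts differ by at most $2n$. Apply (\ref{ch}) to these at most $(2m^2)^n$ products, with $x^2=s\{n\log(2m^2)+\log(4m)\}$. The lemma follows because $x+\sqrt{2n}\leq\lambda$ for $m,n\geq2$.\qed

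\medskip
Let $\mathcal E$ be the event that the conclusion of Lemma \ref{le1} holds for both $I=\{1,\ldots,m\}$ and $I=\mathcal H_0$. Then $\pr(\mathcal E)\geq1-1/m$. On $\mathcal E$ we have $\bar\Pi\in\mathcal C$ and, for all boxes $B$ and all $\Pi\in\mathcal C$,
\begin{gather}
(\sqrt{S(B)}+\lambda)^2\leq2m\{M(B)+4\eta\},\label{e1}\\
|S(B)/m-M(B)|\vee|M_\Pi(B)-M(B)|\leq4\sqrt{\eta M(B)}+4\eta.\label{e2}
\end{gather}

The next lemma is used for the upper bounds on the boundaries. We apply it to an arbitrary sequence of configurations, which gives uniformity.

\begin{lemma}\label{le2}
Suppose that $\lambda^2=o(m_1)$. Let $t=t_m>0$ satisfy $\max_{i:\mu_i>0}P_i(-\infty,t]\to0$, and suppose that $\hat N(t)=o(m_1)$ uniformly on $\mathcal E$. Then the expected number of positive signals missed by the LF procedure is $o(m_1)$.
\end{lemma}

\noindent{\bf Proof.} On $\mathcal E$ we have $\hat V(t)=o(m_1)$. Either every $i$ with $W_i>t$ is rejected, or $R(t)<\hat V(t)/\alpha=o(m_1)$. The expected number of positive signals with $W_i\leq t$ is $o(m_1)$, and $\pr(\mathcal E^c)\to0$.\qed

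\medskip
For the lower bounds, divide the tests into $m'=\lceil m/s\rceil$ blocks of size at most $s$. Given $\Pi$, draw $P\sim\Pi$ and a sample from $P^n$ independently for each block, and give this sample to every test in the block. Call the resulting probability $\pr_\Pi$. Conditionally on the drawn distributions, (C2) holds.

\begin{lemma}\label{le3}
Let $\Pi$ and $\Pi'$ depend on $m$, with $\Pi'$ supported on distributions satisfying (\ref{mom}). Suppose that the total variation distance between $M_\Pi^{m'}$ and $M_{\Pi'}^{m'}$ tends to zero, and that $\pr_{\Pi'}(\mu_i\neq0\mid\X_i)\leq\theta_m\to0$ almost surely. Then $\pr_\Pi(R\geq1)\to0$ for every valid sequence of procedures.
\end{lemma}

\noindent{\bf Proof.} By conditioning on the data, the mean of $(R-V)/(R\vee1)$ under $\pr_{\Pi'}$ is at most $\theta_m$. Hence
\[
\pr_{\Pi'}(R\geq1)\leq\pr_{\Pi'}(\FDP>\alpha)+\theta_m/(1-\alpha)\to0 .
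\]
The total variation assumption transfers this to $\pr_\Pi$.\qed

\medskip
The first sentence of this proof also shows that $\pr_{\Pi'}(R\geq1)$ exceeds the FDR under $\pr_{\Pi'}$ by at most $\theta_m$. This gives part (b) of the Remark.

\subsection{Proof of Theorem \ref{th1} and Proposition \ref{pr1}}

On $\mathcal E$ we have $\bar\Pi\in\mathcal C$, so $\sum_{i\in\mathcal H_0}P_i(t,\infty)^n\leq\hat N(t)$ for all $t$. Therefore the number of nulls with $W_i>t$ is at most $\hat V(t)$. The sets $\{i:W_i>t\}$ are nested and finite in number. So the first set of rejections, if not empty, equals one of them with $\hat V(t)\leq\alpha R(t)$, and its proportion of nulls is at most $\alpha$. The same holds on $\mathcal E$ for the reflected data, and the two sets are disjoint. This proves Theorem \ref{th1}, also under (C2).

For a distribution $P$, define
\begin{gather*}
a=P(t,\infty),\qquad q=P(-\infty,0],\qquad a_-=P(-\infty,-t),\\
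d=P(-\infty,-L),\qquad u=\int g_t\,dP.
\end{gather*}
Let $X\sim P\in\mathcal N_b$, with negative part $X_-$. Then $(\ep|X|)^2/4=(\ep X_-)^2\leq q\,\ep X^2$. Hence
\begin{equation}\label{q}
q\geq1/(4b),
\end{equation}
which is also true if $X=0$. Thus $a^n\leq4b\,a^{n-1}q$ on $\mathcal N_b$. Integration with respect to $\Pi\in\mathcal C$ gives (\ref{b1}).

Next put $y=\ep|X|I\{X<-L\}$. Since $\ep X=0$,
\begin{equation}\label{bal}
ta\leq\ep XI\{X>t\}\leq t|u|+La_-+y .
\end{equation}
As $ta\leq L$, we may replace $y$ by $y\wedge L$ in the resulting bound for $ta$. Also,
\[
y^2\leq d\,\ep X^2\leq4bd(\ep X_-)^2\leq4bd(L+y)^2,
\]
so that $y\wedge L\leq2Ly/(L+y)\leq4L\sqrt{bd}$. Multiply (\ref{bal}) by $a^{n-1}/t$ and use $2a^{n-1}|u|\leq a^n+a^{n-2}u^2$. We obtain, for every $P$,
\begin{equation}\label{cert}
a^nI\{P\in\mathcal N_b\}\leq a^{n-2}u^2+\frac{2L}{t}\Big(a^{n-1}a_-+4\sqrt b\,a^{n-1}\sqrt d\Big).
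\end{equation}
Let $\Pi\in\mathcal C$. Since $\ep_\Pi a^{n-1}\sqrt d\leq(\ep_\Pi a^{n-1}\cdot\ep_\Pi a^{n-1}d)^{1/2}$, the last term of (\ref{cert}) gives the last term of (\ref{b2}). For the first term, write
\begin{equation}\label{layer}
g_t(x)=\int_0^1\big(I\{vt<x\leq t\}-I\{-t\leq x<-vt\}\big)\,dv .
\end{equation}
This expresses $m\ep_\Pi a^{n-2}u^2-Z_t$ as an average of signed sums of four differences $mM_\Pi(B)-S(B)$, with boxes $B\subset B_t$. Each difference is at most $2\lambda\sqrt{S(B_t)}+\lambda^2$ in absolute value. This proves (\ref{b2}).\qed

\subsection{Proof of Theorems \ref{th2} and \ref{th4}}

Suppose first that $\beta<1-\xi$. If $r$ is above the stated boundary, one of the following holds:
\begin{align*}
&\mbox{(U1)}\quad (n-1)r/n>\beta;\\
&\mbox{(U2)}\quad r>\beta\ \mbox{ and }\ (n-2)r/n>2\beta-1+\xi.
\end{align*}
If $r$ is below it, one of the following holds:
\begin{align*}
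&\mbox{(L1)}\quad r<\beta;\\
&\mbox{(L2)}\quad (n-1)r/n<\beta\ \mbox{ and }\ (n-2)r/n<2\beta-1+\xi.
\end{align*}

\noindent{\bf Upper bound.} Let $\varepsilon=m_1/m\geq m^{-\beta}$, so that $\eta=o(\varepsilon)$. Put
\[
t=\mu-\sqrt\mu,\quad L=t+2(\log m)^{1/\gamma},\quad p=Ke^{-t^\gamma},\quad\kappa=Ke^{-\mu^{\gamma/2}}.
\]
Then $L/t=O(1)$, $p=m^{-r/n+o(1)}$ and $\kappa\to0$. By (\ref{tail}), a positive signal has $P_i(-\infty,t]\leq\kappa$ and a negative signal has $P_i[-t,\infty)\leq\kappa$. By Lemma \ref{le2} and reflection, it suffices to show that $\hat N(t)=o(m\varepsilon)$ on $\mathcal E$.

A true null has $a\leq p$ and $a_-\leq p$. Since its mean is zero, it also has, for large $m$,
\[
|u|\leq t^{-1}\ep|X|I\{|X|>t\}\leq p+\frac Kt\int_t^\infty e^{-x^\gamma}dx\leq2p .
\]
Every $P_i$ has $a\wedge d\leq K/m$, because $\mu_i$ is at distance at least $(\log m)^{1/\gamma}$ from one of $(t,\infty)$ and $(-\infty,-L)$. Consequently,
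\begin{gather*}
\bar\ep a^j\leq p^j+\varepsilon,\qquad \bar\ep a^{n-1}q\leq p^{n-1}+\kappa\varepsilon,\qquad \bar\ep a^{n-1}a_-\leq p^n+\kappa\varepsilon,\\
\bar\ep a^{n-2}u^2\leq4p^n+\kappa^2\varepsilon,\qquad \bar\ep a^{n-1}d\leq K/m\leq C\eta .
\end{gather*}

Under (U1), $p^{n-1}=o(\varepsilon)$. By (\ref{e1}), the right side of (\ref{b1}) is $o(m\varepsilon)$.

Under (U2), $p^n=o(\varepsilon)$ and $\eta p^{n-2}=o(\varepsilon^2)$. By (\ref{layer}) and (\ref{e2}),
\[
Z_t/m\leq\bar\ep a^{n-2}u^2+16\sqrt{\eta(p^{n-2}+\varepsilon)}+16\eta=o(\varepsilon).
\]
By (\ref{e1}), the remaining terms of (\ref{b2}), divided by $m$, are at most
\[
C\Big\{\sqrt{\eta(p^{n-2}+\varepsilon+\eta)}+p^n+\kappa\varepsilon+\eta\Big\}=o(\varepsilon).
\]
This proves the upper bound.

\medskip
\noindent{\bf Lower bound.} We use two priors with matching moments, a standard device (see, e.g., Cai and Low, 2011). In the second prior, the signals are imitated by nulls with rare large values. A group of very weak signals hides the central shift of these nulls.

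Now put $\varepsilon=2m^{-\beta}$ and $p=e^{-(\mu+1)^\gamma}=m^{-r/n+o(1)}$. Let $P_{a,\nu}$ have mass $a/2$ at each of $\mu-1$ and $\mu+1$, and mass
\[
\tfrac12\{1-a\pm(\nu-a\mu)\}\quad\mbox{at}\quad\pm1 .
\]
Its mean is $\nu$. With $a_l=lp/n$, define
\[
\Pi=\frac{1-\varepsilon}{n+1}\sum_{l=0}^n\delta_{P_{a_l,0}}+\varepsilon\,\delta_{P_{1,\mu}}.
\]
For large $m$, all distributions in the support satisfy (\ref{tail}). Their kurtoses tend to one, so they satisfy (\ref{mom}). Under $\pr_\Pi$, the number $m_1$ has mean $m\varepsilon$ and variance at most $sm\varepsilon=o(m^2\varepsilon^2)$. Hence the drawn configuration is in $\Theta_m(\beta,r)$ with probability tending to one, and it suffices to prove $\pr_\Pi(R\geq1)\to0$.

Say that $x\in\{-1,1,\mu-1,\mu+1\}^n$ has \emph{type} $j$ if exactly $j$ of its coordinates equal $\mu\pm1$. The component with $l=n$ gives
\begin{equation}\label{type}
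M_\Pi\{x\}\geq c_0\,p^j\qquad\mbox{for $x$ of type $j$}.
\end{equation}
Under (L1), it follows that $\pr_\Pi(\mu_i\neq0\mid\X_i)\leq C\varepsilon p^{-n}\to0$. Lemma \ref{le3} then applies with $\Pi'=\Pi$.

Assume (L2). Let $w=\exp\{-(\log\mu)^2\}$. Then $w=m^{-o(1)}$, and $w\mu^j\to0$ for every $j$. Let $\zeta_0,\ldots,\zeta_n$ solve
\begin{equation}\label{van}
\sum_{l=0}^n\zeta_l\,a_l^j=\varepsilon-\varepsilon w^{j-n},\qquad 0\leq j\leq n,
\end{equation}
where $0^0=1$. Dividing equation $j$ by $p^j$ leaves a fixed invertible Vandermonde matrix. The right side vanishes for $j=n$. Therefore
\begin{equation}\label{zeta}
\max_l|\zeta_l|\leq C\varepsilon w^{-n}p^{-(n-1)}\to0,
\end{equation}
by the first inequality in (L2). With $\theta=w\mu^2\to0$, define
\[
\Pi'=\sum_{l=0}^n\Big(\frac{1-\varepsilon}{n+1}+\zeta_l\Big)\delta_{P_{a_l,0}}
+\varepsilon w^{-n}\Big\{(1-\theta)\delta_{P_{w,0}}+\theta\,\delta_{P_{w,1/\mu}}\Big\}.
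\]
By (\ref{van}) with $j=0$ and (\ref{zeta}), this is a probability measure for large $m$, and (\ref{type}) also holds for $\Pi'$. All moments of the distributions in its support converge to those of a random sign, so (\ref{mom}) holds.

The only non-null distribution in the support of $\Pi'$ is $P_{w,1/\mu}$. At a point of type $n$, its posterior probability is at most $\theta$, by comparison with $P_{w,0}$. At any other point, it is at most $C\varepsilon w^{-n}p^{-(n-1)}\to0$. This verifies the posterior condition of Lemma \ref{le3}.

It remains to compare $M_\Pi$ and $M_{\Pi'}$. By (\ref{van}) and the choice of $\theta$,
\[
\ep_{\Pi'}a^j=\ep_\Pi a^j\quad(0\leq j\leq n),\qquad \ep_{\Pi'}a^{n-1}\nu=\varepsilon\mu=\ep_\Pi a^{n-1}\nu .
\]
For $x$ of type $j$, the probability $P_{a,\nu}^n\{x\}$ is $a^j$ times a polynomial in $(a,\nu)$ of degree at most $n-j$, with coefficients $O(\mu^n)$. If $j\geq n-1$, it involves only $a^{n-1}$, $a^n$ and $a^{n-1}\nu$. Hence $M_{\Pi'}\{x\}=M_\Pi\{x\}$ for these $x$. If $j\leq n-2$, only monomials containing $\nu$ contribute to the difference. These vanish at every null distribution, so
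\[
|M_{\Pi'}\{x\}-M_\Pi\{x\}|\leq C\mu^n(\varepsilon\mu^n+\varepsilon w^{-n})=\varepsilon m^{o(1)}.
\]
By (\ref{type}) and the second inequality in (L2),
\[
m'\chi^2(M_{\Pi'},M_\Pi)\leq m^{1-\xi+o(1)}\varepsilon^2p^{-(n-2)}\to0 .
\]
The chi-square divergence of the $m'$-fold products is $(1+\chi^2)^{m'}-1$, which tends to zero. Lemma \ref{le3} completes the proof of Theorems \ref{th2} and \ref{th4}(i).

\medskip
Finally, let $\beta\geq1-\xi$. Give the first $s$ tests one common sample from $P_{1,\mu}$, and give the others independent samples from $P_{0,0}$. This configuration is in $\Theta_m(\beta,r)$. Let $\pr'$ be obtained by replacing $P_{1,\mu}$ with the equal mixture of it and its reflection. Under $\pr'$ all hypotheses are null, and (\ref{mom}) holds for large $m$. Hence $\pr(R\geq1)\leq2^n\pr'(R\geq1)=2^n\pr'(\FDP=1)\to0$. This proves Theorem \ref{th4}(ii).\qed

\subsection{Proof of Theorem \ref{th3} and Corollary \ref{co1}}

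Here $s=1$. Put $k=n-1\geq2$, $r'=kr/n$ and $\ell=(\log m)^{1/\gamma}$. By (C1), $f$ is bounded away from zero on compact subsets of $[0,\infty)$. Thus, uniformly for $z$ in any bounded subset of $[0,\infty)$,
\begin{equation}\label{ld}
f(z\ell)=m^{-z^\gamma+o(1)},\qquad F(z\ell,\infty)=m^{-z^\gamma+o(1)}.
\end{equation}
Define
\[
D(v)=1-2\beta-2v+\big(v^{1/\gamma}+(r')^{1/\gamma}\big)^\gamma .
\]
The maximum of $D$ over $[0,1-\beta]$ is continuous and strictly increasing in $r'$, and equals $1-2\beta$ at $r'=0$. If $\gamma\leq1$, it is attained at $v=0$. If $\gamma>1$, differentiation shows that it is attained at the smaller of $1-\beta$ and $r'(2^{1/(\gamma-1)}-1)^{-\gamma}$. Substituting these values, we see that the maximum is positive if $r'>\rho_\gamma(\beta)$ and negative if $r'<\rho_\gamma(\beta)$.

\medskip
\noindent{\bf Upper bound.} Let $\varepsilon=m_1/m$ and $t=\mu-\sqrt\mu$. If $\gamma\leq1$, take $v=0$ and $t_1=t$. If $\gamma>1$, choose $0<v<1-\beta$ with $D(v)>0$, and take $t_1=\mu+(v/k)^{1/\gamma}\ell$. Put
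\[
p=F(t,\infty),\qquad p_1=F(t_1,\infty),\qquad\tau=G(t_1,\infty)\geq p_1.
\]
By (\ref{ld}),
\[
p^n=m^{-r+o(1)},\qquad \tau^k=m^{-v+o(1)},\qquad p_1^k=m^{-(v^{1/\gamma}+(r')^{1/\gamma})^\gamma+o(1)}.
\]
In both cases $p_1\leq\tau p\,m^{o(1)}$. Since $r>\beta$, $v<1-\beta$ and $D(v)>0$, for large $m$ we have
\begin{equation}\label{cond}
p^n+(p_1/\tau)^n\leq m^{-c_0}\varepsilon,\qquad \eta\leq m^{-c_0}\varepsilon\tau^k,\qquad \eta p_1^k\leq m^{-c_0}\varepsilon^2\tau^{2k}.
\end{equation}

Keep $a=P(t,\infty)$ and $q=P(-\infty,0]$, and put $c=P(t_1,\infty)$. By convexity,
\[
\phi(c):=c^k-kp_1^{k-1}c+(k-1)p_1^k\geq0 .
\]
We claim that, for every $P$,
\begin{equation}\label{cert2}
a^nI\{P\in\mathcal N_b\}\leq\frac{4}{\tau^2}a^{n-2}(c-\tau a)^2+\Big(\frac{4kp_1}{\tau}\Big)^n+\frac{2^{k+3}b}{\tau^k}\,q\,\phi(c).
\end{equation}
If $c<\tau a/2$, the first term suffices. If $\tau a/2\leq c<2kp_1$, the second suffices. In the remaining case, $\phi(c)\geq c^k/2$ and $a^n\leq a^k\leq(2c/\tau)^k$, so the third suffices by (\ref{q}).

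We work on $\mathcal E$ and integrate (\ref{cert2}) with respect to $\Pi\in\mathcal C$. The second term is $o(\varepsilon)$ by (\ref{cond}). For $j=0,1,2$, the same display and $G(t,\infty)\to1$ give
\[
\bar\ep a^{n-j}c^j=\varepsilon\,G(t,\infty)^{n-j}\tau^j+(1-\varepsilon)p^{n-j}p_1^j=\varepsilon\tau^j(1+o(1)).
\]
These are probabilities of boxes, and $\eta=o(\varepsilon\tau^j)$ because $j\leq k$. By (\ref{e2}), $\ep_\Pi a^{n-j}c^j=\varepsilon\tau^j(1+o(1))$ uniformly in $\Pi\in\mathcal C$. Expanding the square, we find that the first term of (\ref{cert2}) has integral $o(\varepsilon)$.

For the third term, note that $\phi(p_1)=0$ and $\phi(\tau)\leq\tau^k$. Hence
\[
\bar\ep\,q\phi(c)\leq\varepsilon\tau^kF(-\infty,-\mu]=o(\varepsilon\tau^k).
\]
Each $qc^j$ with $j\leq k$ is the probability of a box, and $\bar\ep qc^j\leq p_1^j+\varepsilon\tau^j$. By (\ref{e2}), $p_1\leq\tau\leq1$ and (\ref{cond}),
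\begin{align*}
|\ep_\Pi q\phi(c)-\bar\ep q\phi(c)|
&\leq C\sum_{j\in\{0,1,k\}}p_1^{k-j}\Big\{\sqrt{\eta(p_1^j+\varepsilon\tau^j)}+\eta\Big\}\\
&\leq C\Big\{\sqrt{\eta p_1^k}+\sqrt{\eta\varepsilon\tau^k}+\eta\Big\}=o(\varepsilon\tau^k).
\end{align*}
Thus $\hat N(t)=o(m_1)$ on $\mathcal E$, and Lemma \ref{le2} proves (i).

\medskip
\noindent{\bf Lower bound.} Let $\varepsilon=2m^{-\beta}$ and $\Pi=(1-\varepsilon)\delta_F+\varepsilon\delta_G$. The drawn configuration lies in $\Theta_m^F(\beta,r)$ with probability tending to one. It suffices to show that $(R-V)/(m_1\vee1)\to0$ in $\pr_\Pi$-probability.

Suppose that $r<\beta$, and let $A=[0,\mu+\sqrt\mu]^n$. By (\ref{ld}) and the boundedness of $f$, the posterior probability of a signal is at most $m^{r-\beta+o(1)}$ on $A$. So the number of true discoveries with $\X_i\in A$ is $o_\pr(R\vee1)$. Validity gives $R\leq m_1/(1-\alpha)$ with probability tending to one. Only $o_\pr(m_1)$ signals have $\X_i\notin A$, and the claim follows.

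Suppose now that $r'<\rho_\gamma(\beta)$. We construct a global null that cannot be distinguished from $\Pi$. Choose a bounded function $h$ with $\int h\,dF=0$ and $\int xh(x)\,dF(x)=-1$; a multiple of $I\{x<0\}-F(-\infty,0)$ will do. Let $w=\exp\{-(\log\mu)^2\}$, and let $Q$ have density $\{1+w\mu h/(1-w)\}f$. For large $m$ this density lies between $0$ and $2f$. The distribution $P'=wG+(1-w)Q$ has mean zero. Its first four moments converge to those of $F$, so it satisfies (\ref{mom}). Put
\[
\Pi'=(1-\varepsilon w^{-n})\delta_F+\varepsilon w^{-n}\delta_{P'} .
\]
All hypotheses are null under $\Pi'$. So only the total variation condition of Lemma \ref{le3} has to be checked. Expanding $(P')^n$ gives
\[
M_{\Pi'}=\varepsilon G^n+(1-\varepsilon)\{(1-\omega)F^n+\omega H\},\qquad \omega=\frac{\varepsilon(w^{-n}-1)}{1-\varepsilon}=m^{-\beta+o(1)}.
\]
Here $H$ is a mixture of the product measures $H_J$, $|J|\leq k$, which have $G$ in the coordinates of $J$ and $Q$ elsewhere. Replacing each sample, with probability $\varepsilon$, by a draw from $G^n$ cannot increase total variation. It therefore suffices to compare the $m$-fold products of $F^n$ and of $(1-\omega)F^n+\omega H$. For this we use Ingster's truncated second moment method.

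Choose $v_0>1-\beta$ such that $D_0:=\max_{0\leq v\leq v_0}D(v)<0$. Write $y_j=x_j-\mu$ and
\[
E_J=\Big\{\sum_{j\in J}(y_j)_+^\gamma\leq v_0\log m\Big\}.
\]
Since $\int\exp(\theta y_+^\gamma)\,dF(y)<\infty$ for all $\theta<1$, we have $H_J(E_J^c)\leq m^{-v_0+o(1)}$. Conditioning each $H_J$ on $E_J$ thus changes the $m$-fold product by at most $m^{1-\beta-v_0+o(1)}\to0$ in total variation. After this conditioning, convexity bounds the chi-square divergence from $F^n$ by
\[
\chi^2\leq C\omega^2\max_J\int_{E_J}\prod_{j\in J}\frac{f(y_j)^2}{f(y_j+\mu)}\,dy_j .
\]
Let $z_0=(r/n)^{1/\gamma}$. For $y=z\ell$ with $z\geq0$ bounded, (\ref{ld}) gives
\[
f(y)^2/f(y+\mu)=m^{(z+z_0)^\gamma-2z^\gamma+o(1)},
\]
and the range of such $y$ has length $m^{o(1)}$. For $y<0$, unimodality gives $f(y)\leq f(y+\mu)\|f\|_\infty/f(\mu)$ for large $m$. So the negative half-line contributes at most $m^{z_0^\gamma+o(1)}$, which is the value at $z=0$. Pad $J$ to size $k$ with zeros. We are left to bound
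\[
\sum_{j=1}^k\{(z_j+z_0)^\gamma-2z_j^\gamma\},\qquad\mbox{where } z_j\geq0\mbox{ and } v=\sum_{j=1}^kz_j^\gamma\leq v_0 .
\]
If $\gamma\geq1$, Minkowski's inequality bounds this sum by $(v^{1/\gamma}+(r')^{1/\gamma})^\gamma-2v$. If $\gamma<1$, subadditivity bounds it by $r'$. In both cases $m\chi^2\leq m^{D_0+o(1)}\to0$. Lemma \ref{le3} now proves (ii).

\medskip
For the corollary, first take $\gamma=2$. If $\beta\leq3/4$, then $n\rho_2(\beta)/(n-1)\leq\beta$. If $\beta>3/4$ and $x=\sqrt{1-\beta}$, this inequality reads $n(1-x)^2\leq(n-1)(1-x^2)$, that is, $x\geq1/(2n-1)$. For $\gamma=1$, the inequality $n(2\beta-1)\leq(n-1)\beta$ is equivalent to $\beta\leq n/(n+1)$.\qed

\end{document}
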